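\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1}\enspace}

\begin{document}
\title{Optimal Linear Functional Estimation with Limited Memory and Few Passes
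in Proportionally High-Dimensional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a linear functional of a dense regression vector can be
estimated by an algorithm that keeps $S$ bits and reads the sample $r$ times.
The design is Gaussian, its covariance is unknown with condition number at most
$\kappa$, and $\gamma=p/n$ is of constant order. For $\gamma>1$, the
unconstrained minimax mean squared error is known to be of order
$n^{-\alpha(\kappa,\gamma)}$. We show that the constraints multiply the aspect
ratio by $\Lambda=r^{-1}\log(p^2/S)$: under a mild growth condition on
$\Lambda$, the minimax error is $n^{-(1+o(1))\alpha(\kappa,\gamma\Lambda)}$.
This also holds for $\gamma\le1$. In particular, with between $p\log^4p$ and
$p^{2-\delta}$ bits, a polynomial rate is attainable if and only if the number
of passes is at least of order $\log n$. The lower bound places no limit on
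running time. It is matched by an estimator that removes the bias from reusing
observations by giving them complex weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large regressions are usually fitted by sweeping through the data a few times
while storing far less than a $p\times p$ matrix. We ask what this costs when
the goal is one coefficient or one contrast. The model is
$Y=X\beta+\varepsilon$ with $n$ observations and $p\asymp n$ covariates. The
design covariance $\Sigma$ is unknown, no sparsity is assumed, and the target is
$\beta_v=\langle v,\beta\rangle$ for a given unit vector $v$.

If $\Sigma$ is known, moment and debiasing methods are available
\citep{BFZ,BZ}, and memory is no obstacle. The average of
$v^\top\Sigma^{-1}X_iY_i$ is root-$n$ consistent and needs a single counter. If
$\Sigma$ is unknown, one can replace $\Sigma^{-1}$ by a polynomial and estimate
each term, as in \citet{KV} and \citet{CLM}. The closest work to ours is
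\citet{Lu}. It shows that for $\gamma=p/n>1$ the minimax mean squared error is
of order $n^{-\alpha(\kappa,\gamma)}$, where $\kappa$ bounds the condition
number and $\alpha$ is a ratio of elliptic integrals. The Bocca estimator that
attains this rate is computed from the eigendecomposition of the whole Gram
matrix.

Stochastic gradient methods store only a few vectors. Their limit theory in
fixed dimension is classical \citep{PJ}, and \citet{ABG} prove a central limit
theorem for linear functionals when $n\gtrsim p^{1+\delta}$. These results do
not reach the proportional regime.

Memory lower bounds for regression include those of \citet{SD} for sparse
models and sublinear memory, and of \citet{DKS} for worst-case streams.
Following \citet{Raz}, \citet{SSV} prove that subquadratic memory slows down the
recovery of $\beta$ from nearly noiseless isotropic data, and \citet{OAI}
obtains the bound $n\gtrsim p\log(1/\epsilon)$ for error $\epsilon$ in the
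noiseless case. These are one-pass bounds for recovering a whole vector. Bounds
for other learning problems, some allowing several passes, appear in
\citet{DH} and \citet{LTWY}; see also \citet{MS}. We know of no earlier work
that determines the rate for a scalar functional of a dense Gaussian model under
constraints on both memory and passes.

Let $\Risk(S,r)$ be the minimax mean squared error of algorithms with $S$ bits
and $r$ passes, and put
\begin{equation}\label{eq:Lambda}
 \Lambda=\frac{\log(p^2/S)}r,\qquad
 \tau=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\end{equation}
If $S\ge p\log^4p$ and $\Lambda$ diverges as in Assumption~\ref{ass}, we prove
that
\begin{equation}\label{eq:main}
 \Risk(S,r)=n^{-(1+o(1))\,\alpha(\kappa,\gamma\Lambda)}
 =\exp\Bigl(-(2\tau+o(1))\frac{\log n}{\log\Lambda}\Bigr).
\end{equation}
For example, let $p\log^4p\le S\le p^{2-\delta}$ and $r\asymp(\log n)^a$ with
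$0\le a<1$. Then
\[
 \log\frac1{\Risk(S,r)}\sim\frac{2\tau}{1-a}\cdot\frac{\log n}{\log\log n}.
\]
Thus one pass with nearly linear memory is enough for consistency. On the other
hand, no polynomial rate is possible with $o(\log n)$ passes and $p^{1.99}$
bits. This is so even when $n=100p$, where least squares is root-$n$ consistent.

The upper bound is attained by the \emph{relay estimator}, which multiplies
block covariance matrices in the order in which the blocks are read. Ordered
products were used for computational reasons by \citet{KV}. To use the same
blocks again without bias, we weight the observations by the reciprocal zeros of
a truncated exponential series. The same numbers serve as complex step sizes in
numerical integration \citep{GJM}.

For the lower bound, we hide a tridiagonal chain, of the kind used for oracle
bounds by \citet{Nes}, in the joint covariance of $(X_i,Y_i)$. Gaussian
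integration by parts reduces the testing problem to a question about pure noise.
To answer it we adapt three ideas from communication complexity: the clean-up of
Gaussian protocols \citep{GSTW}, greedy partitions of large sets \citep{GPW},
and the count of seeds, extensions and merges that \citet{CKKP} use for one-pass
graph streams.

\noindent{\bf Paper organization.} Section~\ref{sec:setup} defines the model and
the class of algorithms. Section~\ref{sec:est} constructs the relay estimator.
Section~\ref{sec:lower} states the lower bound and outlines its proof. The
proofs are in the Appendix.

\noindent{\bf Notation.} We write $[m]=\{1,\dots,m\}$ and $\ii=\sqrt{-1}$. The
symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a
matrix. The symbol $\|\cdot\|_F$ is the entrywise Euclidean norm of a matrix or
tensor, and $\|\cdot\|_*$ is the nuclear norm. Transposes and the pairing
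$\langle A,B\rangle=\sum A_{ij}B_{ij}$ involve no conjugation. Constants $c,C$
depend only on the fixed model constants and may change between lines. All
bounds are asserted for sufficiently large $n$.

\section{Problem Setup}\label{sec:setup}

Fix $0<\ell<L$ and $B_0,\bar\sigma>0$, and let $\kappa=L/\ell$. The family
$\mathcal G$ consists of the laws of $n$ independent pairs $(X_i,Y_i)$ with
\[
 X_i\sim N(0,\Sigma),\quad Y_i\mid X_i\sim N(X_i^\top\beta,\sigma^2),\quad
 \ell I_p\preceq\Sigma\preceq LI_p,\quad\|\beta\|\le B_0,\quad
 0<\sigma\le\bar\sigma .
\]
We let $n\to\infty$ with $\gamma=p/n$ bounded away from zero and infinity.

\begin{definition}
An \emph{$(S,r)$-algorithm} has a state in $\{0,1\}^S$ and reads the
observations $1,\dots,n$ in this order, $r$ times over. After each read, its new
state is an arbitrary measurable function of the old state, the observation, the
step number, and a random seed independent of the data. Its output is a
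measurable function of the final state and the seed.
\end{definition}

The algorithm may depend on $v$ and on all model constants. Storing the seed is
free. The definition covers finite-precision versions of cyclic stochastic
gradient descent, conjugate gradients, approximate message passing and
sketching, together with any debiasing step that fits in the same budget. Set
\[
 \Risk(S,r)=\inf_{\widetilde\beta_v}\ \sup_{P\in\mathcal G}
 \E_P(\widetilde\beta_v-\beta_v)^2,\qquad R=p^2/S,
\]
where the infimum is over $(S,r)$-algorithms. Thus $\Lambda=(\log R)/r$.

\subsection{The Exponent at Large Aspect Ratio}

For $\Gamma>1$, let $x=(1-\kappa^{-1})^2/\Gamma$. The exponent of \citet{Lu}, in
the form derived in the appendix of that paper, is
\[
 \alpha(\kappa,\Gamma)=\frac{2}{\sqrt\kappa\,\mathbf K(1-x)}
 \int_0^1\frac{dt}{\sqrt{(1-t^2/\kappa)(1-x-t^2/\kappa)}},\qquad
 \mathbf K(m)=\int_0^{\pi/2}\frac{dt}{\sqrt{1-m\sin^2t}} .
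\]
As $\Gamma\to\infty$, the first integral tends to $\sqrt\kappa\,\tau/2$ and
$\mathbf K(1-x)\sim\frac12\log\Gamma$. Hence
$\alpha(\kappa,\Gamma)\sim2\tau/\log\Gamma$, which shows that the two
expressions in \eqref{eq:main} agree.

\section{The Relay Estimator}\label{sec:est}

Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$. Since
$\cosh\tau=(L+\ell)/(L-\ell)$, we can write
\begin{equation}\label{eq:cheb}
 g_K(x)=\frac{\mathsf T_K\bigl((L+\ell-2x)/(L-\ell)\bigr)}{\cosh(K\tau)}
 =1-\sum_{j=0}^{K-1}c_jx^{j+1}.
\end{equation}
We have $|g_K|\le2e^{-\tau K}$ on $[\ell,L]$, and $|c_j|\le C^K$ by Cauchy's
estimate. It therefore suffices to estimate $v^\top\Sigma^{j+1}\beta$ for $j<K$.
A product of sample covariances is biased as soon as two factors share
observations. The next proposition removes this bias exactly.

\begin{proposition}\label{prop:weights}
Define $\omega_1,\dots,\omega_K\in\mathbb C$ by
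$\sum_{j=0}^Kz^j/j!=\prod_{s=1}^K(1+\omega_sz)$. Then $|\omega_s|\le8/K$. If
$\xi_1,\dots,\xi_K$ are iid random vectors with finite moments of all orders,
then
\[
 \E f\Bigl(\sum_{s=1}^K\omega_s\xi_s\Bigr)=f(\E\xi_1)
 \quad\text{for every polynomial $f$ of degree at most $K$.}
\]
\end{proposition}

Choose integers $T\ge2$ and $1\le k\le p$. Let $b$ be the largest multiple of
$K$ not exceeding $\min\{p,n/(T+1)\}$, and take consecutive blocks $0,1,\dots,T$
of $b$ observations. Let $a_0$ be the average of $X_iY_i$ over block $0$. Split
each block $t\in[T]$ into $K$ equal parts, let $\widehat\Sigma_{t,s}$ be the
average of $X_iX_i^\top$ over part $s$, and put
\[
 \widehat\Sigma_t=\sum_{s=1}^K\omega_s\widehat\Sigma_{t,s},\qquad
 \widehat\Sigma_{t+T}=\widehat\Sigma_t .
\]
Let $V_1,V_2,\dots$ be independent $p\times k$ standard Gaussian matrices, and
call $\Pi_i=V_iV_i^\top/k$ a \emph{sketch}. For $1\le j<K$, define
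\[
 a_j=\begin{cases}
 \widehat\Sigma_j\Pi_i\,a_{j-1},&j=irT+1\text{ for some }i\ge1,\\
 \widehat\Sigma_j\,a_{j-1},&\text{otherwise.}
 \end{cases}
\]
The relay estimator is
$\widehat\beta_v=\operatorname{Re}\sum_{j=0}^{K-1}c_j\,v^\top a_j$, truncated to
$[-B_0,B_0]$.

\subsection{Bias--Variance Trade-Off}

\begin{theorem}\label{thm:generic}
If $K,T\le\log p+2$, then
\begin{equation}\label{eq:generic}
 \sup_{P\in\mathcal G}\E_P(\widehat\beta_v-\beta_v)^2
 \le4B_0^2e^{-2\tau K}+\frac{(CT)^K}p\Bigl(\frac pk\Bigr)^{3K/(rT)} .
\end{equation}
\end{theorem}

In $r$ passes one can apply $rT$ factors to a stored matrix. A longer product
must be cut into legs of length $rT$, which are computed in parallel and joined
by the sketches. More blocks make each factor noisier but reduce the number of
joints. The two costs in \eqref{eq:generic} balance when $rT$ is about
$\log(p/k)$.

\begin{theorem}\label{thm:upper}
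There is a constant $C_1>1$ such that, for all $r\ge1$ and
$p\log^4p\le S\le p^2/\log p$,
\[
 \Risk(S,r)\le C\exp\Bigl(-\frac{2\tau\log n}{\log(C_1(\Lambda+2))}\Bigr).
\]
The bound is attained by the relay estimator with $T=\lceil\Lambda\rceil+1$,
$k=\lfloor S/(p\log^4p)\rfloor$ and $K=\lfloor\log p/\log(C_1T)\rfloor$,
implemented as in Section~\ref{sec:comp}.
\end{theorem}

The proofs of Proposition~\ref{prop:weights} and of both theorems are in
Appendix~\ref{app:upper}.

\subsection{Computation}\label{sec:comp}

Block $0$ comes first, so $a_0$ is available before any other block is read.
Multiplying a stored matrix by $\widehat\Sigma_t$ takes one reading of block $t$
and one accumulator. Hence $r$ passes suffice to apply
$\widehat\Sigma_1,\dots,\widehat\Sigma_{\min(rT,K)}$ in turn. We apply them
simultaneously to $a_0$ and to each $V_i$ with $irT<K$, and record $v^\top$ times
every intermediate result. Write $M_s=\widehat\Sigma_s\cdots\widehat\Sigma_1$.
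For $j\le rT$, the number $v^\top a_j$ has been recorded. For $j=irT+s$ with
$i\ge1$ and $s\in[rT]$,
\[
 v^\top a_j=k^{-i}\,(v^\top M_sV_i)\,V_i^\top(M_{rT}V_{i-1})\cdots
 V_2^\top(M_{rT}V_1)\,V_1^\top(M_{rT}a_0),
\]
and every factor is in memory. In total, $O(Kpk)$ numbers are stored.

To count bits, output zero if some entry of the data or of a $V_i$ exceeds $p$ in
absolute value. This has probability at most $e^{-p}$. Otherwise all stored
numbers are at most $p^{CK}$, and each rounding error is amplified by at most
$p^{CK}$. Thus $O(K\log p)$ bits per number give the output to within $1/p$.
With the parameters of Theorem~\ref{thm:upper}, the memory used is
$O(pk\log^3p)$, which is less than $S$.

\section{Lower Bound under Memory and Pass Constraints}\label{sec:lower}

\begin{assumption}\label{ass}
The memory satisfies $p\le S<p^2$, and
$\Lambda\big/\log\bigl(e\log p/\log R\bigr)\to\infty$.
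\end{assumption}

When $p\le S\le p^{2-\delta}$ for a fixed $\delta>0$, the assumption says exactly
that $r=o(\log n)$. When $r$ is bounded, it says that $p^2/S$ grows faster than
every power of $\log p$. In all cases it implies
\begin{equation}\label{eq:conseq}
 \Lambda\to\infty,\qquad\Lambda\le\log p,\qquad2^r\log p=R^{o(1)} .
\end{equation}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, for every unit vector $v$,
\[
 \Risk(S,r)\ge\exp\Bigl(-(2\tau+o(1))\frac{\log n}{\log\Lambda}\Bigr).
\]
\end{theorem}

\begin{remark}
We outline the proof, which occupies Appendices~\ref{app:lower}--\ref{app:core}.
The response is joined to the direction $v$ by a chain of $K$ links through
hidden random directions. Reversing the sign of the middle link reverses the
sign of $\beta_v$, whose size is about $e^{-\tau K}$. We differentiate the law
of the data in the strength of that link and integrate by parts in the hidden
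directions. This leaves the correlation of the algorithm with Hermite
polynomials of pure noise, indexed by paths and cycles through the observations.

Cut the stream into $T=\Lambda^{1-o(1)}$ blocks. Paths that seldom jump far in
time form a fraction $(C/T)^K$ of all paths of length $K$, so their contribution
is small once $(T/C)^K\ge p$. The other paths cross some point of the stream
many times. In $r$ passes an algorithm can follow about $2r$ crossings, and it
loses a fixed power of $p^2/S$ whenever it has to start again.
\end{remark}

\begin{corollary}\label{cor}
If Assumption~\ref{ass} holds and $S\ge p\log^4p$, then \eqref{eq:main} holds.
Moreover, if $p\log^4p\le S\le p^{2-\delta}$ for a fixed $\delta>0$, then for any
sequence $r$,
\[
 \limsup_{n\to\infty}\frac{\log\Risk(S,r)}{\log n}<0
 \quad\text{if and only if}\quad\liminf_{n\to\infty}\frac r{\log n}>0 .
\]
\end{corollary}

\begin{proof}
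By \eqref{eq:conseq}, $R\ge\log p$, so Theorems~\ref{thm:upper}
and~\ref{thm:lower} both apply and give \eqref{eq:main}. If $r\ge c\log n$, then
$\Lambda$ is bounded and Theorem~\ref{thm:upper} gives a polynomial rate.
Otherwise Theorem~\ref{thm:lower} applies along a subsequence on which
$r=o(\log n)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} extends to every family containing $\mathcal G$,
including the independent-entry family of \citet{Lu}. Our upper bound is proved
only for Gaussian data. We do not identify the exact exponent when $\Lambda$
stays bounded or diverges too slowly for Assumption~\ref{ass}, and we do not
treat reshuffling between passes.
\end{remark}

\appendix
\section*{Appendix}

\noindent{\bf Notation and standard facts.} An $a\times b$ standard Gaussian
matrix $G$ satisfies $\mathbb P(\|G\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$
\citep[Theorem~6.1]{Wai}. Hence
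\begin{equation}\label{eq:opnorm}
 (\E\|G\|^s)^{1/s}\le C(\sqrt a+\sqrt b+\sqrt s),\qquad s\ge1.
\end{equation}
Let $Z$ be a standard Gaussian array with density $\varphi$, and let $Z'$ be an
independent copy. The Wick ordering of a polynomial $f$ is
\begin{equation}\label{eq:wick}
 \wick{f(Z)}=\E[f(Z+\ii Z')\mid Z].
\end{equation}
It replaces each monomial by the corresponding Hermite polynomial. Thus
$f(\nabla)\varphi=(\wick f)\,\varphi$ when $f$ is homogeneous of even degree. The
expected product of two Wick-ordered monomials of equal degree is a sum over the
bijections between their factors, each bijection contributing the product of the
covariances of matched factors \citep[Theorem~3.9]{Jan}.

\section{Proofs of Upper Bounds}\label{app:upper}

\subsection{The Complex Weights}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
For $|z|\le K/8$,
\[
 \sum_{j>K}\frac{|z|^j}{j!}\le\sum_{j>K}(e/8)^j<e^{-K/8}\le|e^z|.
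\]
So the truncated series has no zero in this disk, and $|\omega_s|\le8/K$. Taking
logarithms gives $\sum_s\log(1+\omega_sz)=z+O(z^{K+1})$. Therefore
$\sum_s\omega_s=1$ and $\sum_s\omega_s^j=0$ for $2\le j\le K$.

A joint cumulant of order $j$ of the coordinates of $\sum_s\omega_s\xi_s$ equals
$\sum_s\omega_s^j$ times the same cumulant of $\xi_1$. Up to order $K$, the
cumulants are thus those of the constant vector $\E\xi_1$, and so are the
moments.
\end{proof}

\subsection{The Risk Bound}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Truncation cannot increase the error, so we ignore it.

\proofstep{Bias term.} The vector $a_0$, the matrices
$\widehat\Sigma_1,\dots,\widehat\Sigma_T$ and the sketches are independent. The
vector $a_j$ has degree at most $K$ in each $\widehat\Sigma_t$ and degree at most
one in each of the others. Proposition~\ref{prop:weights} gives
$\E a_j=\Sigma^{j+1}\beta$. By \eqref{eq:cheb}, the bias is
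$-v^\top g_K(\Sigma)\beta$, of size at most $2B_0e^{-\tau K}$.

\proofstep{Variance term.} Fix $j<K$. Let $s\le K/(rT)$ be the number of
sketches in $a_j$, and let $N=j+s$. Each of the $N$ matrix factors of $a_j$ has
the form $A_i^\top D_iA_i$, where $D_i$ is deterministic and $\|D_i\|\le8$. Here
$A_i$ is either the design of a block divided by $\sqrt b$, or some $V_l^\top$
divided by $\sqrt k$. Let $A_0$ and $y_0$ be the design and response of block $0$
divided by $\sqrt b$. Then
\[
 v^\top a_j=(A_Nv)^\top D_N\,(A_NA_{N-1}^\top)\,D_{N-1}\cdots
 D_1\,(A_1A_0^\top)\,y_0 .
\]
Let $b_i$ be the number of rows of $A_i$, and put $b_*=\min_ib_i$ and
$\rho_i^2=p/\min(b_i,b_{i-1})$.

The matrices $A_i$ and $A_{i-1}$ are independent because $T\ge2$. At least one
of them has $b$ rows, as does $A_N$, and $b\gg N$. By \eqref{eq:opnorm}, the
$L^{2N+4}$ norms of $\|A_Nv\|$ and $\|y_0\|$ are at most $C$, and those of
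$\|A_i\|$ and $\|A_{i-1}\|$ are at most $C\rho_i$. The bound $C\rho_i$ also holds
for $\|A_iA_{i-1}^\top\|$. Indeed, given $A_{i-1}$, this product is distributed
as a $b_i\times b_{i-1}$ standard Gaussian matrix times a matrix of norm at most
$C\|A_{i-1}\|/\sqrt{b_i}$.

Each $A_i$, and also $y_0$, is a linear function of the underlying standard
Gaussian variables with Lipschitz constant at most $C/\sqrt{b_*}$. We use the
Gaussian Poincar\'e inequality $\Var f\le\E\|\nabla f\|^2$
\citep[Theorem~3.20]{BLM}, then the product rule and H\"older's inequality. They
give
\[
 \Var(\operatorname{Re}v^\top a_j)\le\frac{C^{N+1}}{b_*}\prod_{i=1}^N\rho_i^2
 \le\frac{(CT)^{N+1}}p\Bigl(\frac pk\Bigr)^{3s},
\]
since $p/b\le CT$ and each sketch enters two of the $\rho_i$. Now
$N+1\le K+s$ and $T^s\le T^{K/T}\le2^K$. Summing standard deviations with the
coefficients $|c_j|\le C^K$ proves \eqref{eq:generic}.
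\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $rT\ge\log R$ and $p/k\le2R\log^4p\le2R^5$. The second term in
\eqref{eq:generic} is therefore at most $(C'T)^K/p$ for a constant $C'\ge e$.
With $C_1=C'e^{2\tau}$, the stated $K$ makes it at most $e^{-2\tau K}$.
Section~\ref{sec:comp} verifies the memory and pass constraints, at an additional
cost of $O(1/p)$ in risk.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

From now on Assumption~\ref{ass} is in force. The letters $T$, $K$ and $b$ take
new values. Put
\[
 q=p+1,\qquad\eta=(\log\Lambda)^{-2},\qquad T=\lfloor\eta\Lambda/6400\rfloor,
\]
so that $\log T\sim\log\Lambda$. The constraints on the algorithm enter only
through the following statement about pure noise, proved in
Appendix~\ref{app:wick}.

\begin{proposition}\label{prop:key}
Let $Z$ be an $n\times q$ standard Gaussian matrix and $W=Z^\top Z/q$. Let
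$\phi\in[-1,1]$ be the output of a deterministic $(S,r)$-algorithm that reads the
rows of $Z$. Let $Q_0,Q$ be real $q\times q$ matrices with $\|Q_0\|,\|Q\|\le1$
and $\|Q_0\|_*\le\varsigma$, where $1\le\varsigma\le q$. Then, for
$1\le m\le\log p$ and a constant $C_0$,
\[
 \Bigl|\E\bigl[\phi\cdot\wick{\tr\bigl(Q_0W(QW)^{m-1}\bigr)}\bigr]\Bigr|
 \le q^{3\eta}\sqrt{\varsigma/q}\,(C_0/T)^{m/2}.
\]
\end{proposition}

\subsection{Construction of the Two Priors}\label{app:prior}

Set $K=\lceil\log q/\log(T/(C_0\kappa^2))\rceil$. Then
$K\sim\log n/\log\Lambda$ and $K\le\log p$. Regard $(X_i,Y_i)$ as a vector in
$\R^q$. Let $u_0$ be the unit vector of the response coordinate and let
$u_K=(v,0)$. Let $P$ project onto the orthogonal complement of these two vectors,
which has dimension $d=p-1$. Draw $u_1,\dots,u_{K-1}$ independently from
$N(0,P/d)$, and put $U=(u_0,\dots,u_K)$.

Let $\rho=(\kappa-1)/(4+4p^{-1/4})$ and $h=\lfloor(K-1)/2\rfloor$. For
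$|\theta|\le1$, let $A_\theta$ be the symmetric tridiagonal matrix indexed by
$0,\dots,K$ with diagonal entries $2\rho$ and off-diagonal entries $\rho$, except
that the entries $(h,h+1)$ and $(h+1,h)$ equal $\theta\rho$. Then
$0\preceq A_\theta\preceq4\rho I$. Given $U$, the observations are independent
with law
\[
 N(0,\Xi),\qquad\Xi=I_q+UA_\theta U^\top\succeq I_q .
\]
Write $\Theta=\Xi^{-1}$.

The event $\mathcal E=\{\|U^\top U-I\|\le p^{-1/4}\}$ has probability $1-o(1)$,
because $\E\|U^\top U-I\|_F^2\le CK^2/p$. On $\mathcal E$ we have
$\Xi\preceq\kappa I$. The induced regression model then satisfies
$I\preceq\Sigma\preceq\kappa I$, $\|\beta\|\le\kappa$ and
$1\le\sigma^2\le\kappa$. Multiplying $X$ by $\sqrt\ell$ and $Y$ by a small
constant places it in $\mathcal G$. This changes risks by a constant factor, so
we omit the rescaling.

The target is $\beta_v=-u_K^\top\Theta u_0/u_0^\top\Theta u_0$, and the
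denominator lies in $(0,1]$. On $\mathcal E$, the identity
$U^\top\Theta U=((U^\top U)^{-1}+A_\theta)^{-1}$ and Cramer's rule give
\[
 u_K^\top\Theta u_0=\frac{(-1)^K\theta\rho^K}{\det(I+A_\theta)}+O(p^{-1/4}).
\]
Define $\tau'>0$ by $1+2\rho=2\rho\cosh\tau'$, so that $\tau'=\tau+O(p^{-1/4})$.
The $j\times j$ tridiagonal matrix with entries $1+2\rho$ and $\rho$ has
determinant $\rho^j\sinh((j+1)\tau')/\sinh\tau'$. Fischer's inequality for the
two halves of the chain gives $\det(I+A_\theta)\le C(\rho e^{\tau'})^{K+1}$.

Take $\theta_0=q^{-3\eta}/24$. Since $\theta_0e^{-\tau K}=p^{-o(1)}$, the error
$O(p^{-1/4})$ is negligible. Hence, on $\mathcal E$ and for
$\theta=\pm\theta_0$,
\begin{equation}\label{eq:sep}
 \pm(-1)^{K+1}\beta_v\ge c\,\theta_0e^{-\tau K}.
\end{equation}

\subsection{Integration by Parts along the Chain}

\begin{lemma}\label{lem:tv}
Let $\phi\in[0,1]$ be the output of a deterministic $(S,r)$-algorithm. Let
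$\psi(\theta)$ be its mean over $U$ and the data. Then
$|\psi'(\theta)|\le4q^{3\eta}$ for $|\theta|<1$.
\end{lemma}

\begin{proof}
Let $f_\Xi$ be the density of the sample and $\nabla_i$ the gradient in the $i$th
observation. Put $\mathcal D=\sum_{i=1}^n\nabla_i\nabla_i^\top$, a symmetric
matrix of commuting differential operators. The heat equation says that the
derivative of $f_\Xi$ in a symmetric direction $\dot\Xi$ is
$\frac12\tr(\dot\Xi\mathcal D)f_\Xi$. Define
\[
 x_m(i,j)=\E_U\int\phi\;u_i^\top\mathcal D(P\mathcal D/d)^{m-1}u_j\,f_\Xi,
 \qquad
 y_m=\E_U\int\phi\;\tr\bigl((P\mathcal D/d)^m\bigr)f_\Xi .
\]
Since $\Xi\succeq I$, each derivative of $f_\Xi$ in the data has $L^1$ norm
bounded uniformly in $U$. This justifies the differentiations below.

\proofstep{The recursion.} We have $\psi'(\theta)=\rho\,x_1(h,h+1)$ and
$x_m(i,j)=x_m(j,i)$. For $0<j<K$, the gradient of $f_\Xi$ in $u_j$ is
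$\sum_l(A_\theta)_{jl}P\mathcal Du_lf_\Xi$. Gaussian integration by parts in $u_j$
therefore gives
\begin{equation}\label{eq:rec}
 x_m(i,j)=\sum_l(A_\theta)_{jl}\,x_{m+1}(i,l)+\mathbf 1\{i=j\}\,y_m .
\end{equation}
Call $\min(i,K-i)$ the depth of $i$. The depths of $h$ and $h+1$ add up to $K-1$,
and each use of \eqref{eq:rec} lowers the sum of the two depths by at most one.
So for $m<K$, one of the two indices lies strictly between $0$ and $K$, and the
recursion can be continued. The absolute row sums of $A_\theta$ are at most
$\kappa$. Hence
\begin{equation}\label{eq:unroll}
 |\psi'(\theta)|\le\kappa^K\max_{i,j}|x_K(i,j)|+\sum_{m=1}^{K-1}\kappa^m|y_m| .
\end{equation}

\proofstep{Reduction to pure noise.} Fix $U$ and write the data matrix as
$Z\Xi^{1/2}$. Then $\phi$ is the output of an $(S,r)$-algorithm reading the rows
of $Z$. Under this change of variables, a homogeneous polynomial in $\mathcal D$
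applied to $f_\Xi$ equals $f_\Xi$ times the Wick ordering of the same polynomial
in $q\,\Theta^{1/2}W\Theta^{1/2}$.

Apply Proposition~\ref{prop:key} with $Q=\Theta^{1/2}P\Theta^{1/2}$. For $x_K$,
take $Q_0=\Theta^{1/2}u_ju_i^\top\Theta^{1/2}/(\|u_i\|\|u_j\|)$ and
$\varsigma=1$. For $y_m$, take $Q_0=Q$ and $\varsigma=q$. Since
$\E\|u_i\|\|u_j\|\le1$ and $(q/d)^K\le2$,
\[
 |x_K(i,j)|\le2q^{3\eta+1/2}(C_0/T)^{K/2},\qquad
 |y_m|\le2q^{3\eta}(C_0/T)^{m/2}.
\]
By the choice of $K$, the first term of \eqref{eq:unroll} is at most
$2q^{3\eta}$. So is the second, because $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We bound the Bayes risk of the equal mixture of the priors $\theta=\pm\theta_0$,
conditioned on $\mathcal E$. After fixing the seed, we may assume that the
algorithm is deterministic. Let $\phi$ be the indicator of
$(-1)^{K+1}\widetilde\beta_v>0$. Lemma~\ref{lem:tv} gives
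$|\psi(\theta_0)-\psi(-\theta_0)|\le1/3$. So the test $\phi$ errs with
probability at least $1/3-o(1)$ under the conditioned prior. By \eqref{eq:sep},
\[
 \Risk(S,r)\ge c\,q^{-6\eta}e^{-2\tau K}.
\]
Finally, $K\sim\log n/\log\Lambda$ and $\eta\log q=o(K)$.
\end{proof}

\section{Correlation of an Algorithm with Wick Polynomials}\label{app:wick}

We deduce Proposition~\ref{prop:key} from a bound for communication protocols.
In an \emph{$(S,r)$-protocol}, players $1,\dots,N$ speak in this order, $r$ times
over. Each message has $S$ bits and is a function of the speaker's input and all
earlier messages.

\begin{lemma}\label{lem:core}
Let $N\le\log p$ and $b\le q$. Suppose the players hold independent $b\times q$
standard Gaussian matrices $G_1,\dots,G_N$, and $\phi\in[-1,1]$ is a function of
the transcript of an $(S,r)$-protocol. Fix real $b\times q$ matrices $J_t$ with
$\sum_tJ_t^\top J_t\preceq I$, and complex $q\times q$ matrices $E_j$ with
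$\|E_j\|\le1$. Fix $t_0$ and sets $\mathcal V_1,\dots,\mathcal V_N\subset[N]$,
each contained in one of the two sides $\{t\le t_0\}$ and $\{t>t_0\}$. Put
\[
 F=q^{-N/2}\sum_\pi\tr\bigl(E_0\,G_{\pi(1)}^\top J_{\pi(1)}\,E_1\cdots
 E_{N-1}\,G_{\pi(N)}^\top J_{\pi(N)}\bigr),
\]
where $\pi$ runs over the permutations of $[N]$ with $\pi(j)\in\mathcal V_j$ for
all $j$. If $\mathcal V_j$ and $\mathcal V_{j+1}$ lie on different sides for at
least $N/4$ values of $j$, then $|\E\,\phi F|\le q\,e^{-N\Lambda/100}$.
\end{lemma}

The proof is in Appendix~\ref{app:core}.

\subsection{Blocks, Cells and a Second-Moment Bound}

Fix $m\le\log p$ and let $B=m\lceil e^{\Lambda/400}\rceil$. By
\eqref{eq:conseq}, $TB\le p^{1/100}$. Append fewer than $TB$ independent rows to
$Z$, which the algorithm ignores, so that $TB$ divides $n$. This does not change
the expectation in Proposition~\ref{prop:key}, because a Hermite polynomial
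involving a new row is orthogonal to $\phi$. Divide the rows into $T$ equal
consecutive \emph{blocks}, and each block into $B$ consecutive \emph{cells} of
$b=n/(TB)$ rows. Then $\sqrt p\le b\le q$.

For a set $I$ of rows, let $W_I=Z_I^\top Z_I/q$. Define
\[
 H(I_1,\dots,I_m)=\wick{\tr(Q_0W_{I_1}QW_{I_2}\cdots QW_{I_m})},
\]
which is additive in each argument. For a set $\mathcal W$ of $m$-tuples of
cells, let $H_{\mathcal W}$ be the sum of $H$ over $\mathcal W$.

\begin{lemma}\label{lem:L2}
We have
$\E H_{\mathcal W}^2\le C^m(\varsigma/q)\,|\mathcal W|/(TB)^m$.
\end{lemma}

\begin{proof}
In terms of the rows $z_i$, the polynomial $H_{\mathcal W}$ is a sum of terms
$q^{-m}\wick{\tr(Q_0z_{i_1}z_{i_1}^\top Q\cdots Qz_{i_m}z_{i_m}^\top)}$. Place the
$2m$ vector factors on a cycle. Its links are alternately \emph{row links},
joining the two factors of one $z_iz_i^\top$, and \emph{matrix links}, carrying
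$Q$ or $Q_0$.

The second moment is a sum over bijections between the vertices of two copies of
this cycle. A bijection joins the row links into $c_1$ loops and the matrix links
into $c_2$ loops. The row index is constant along each row loop, which leaves at
most $|\mathcal W|b^{c_1}$ choices of indices. Each matrix loop gives a trace of
modulus at most $q$, and a loop through $Q_0$ gives at most $\varsigma$. With
$g=2m-c_1-c_2$, the bijection contributes at most
\[
 q^{-2m}|\mathcal W|\,b^{c_1}\varsigma q^{c_2-1}
 \le(\varsigma/q)\,|\mathcal W|\,(b/q)^m\,b^{-g}.
\]
The loops partition the $2m$ links of the first copy into $2m-g$ classes. So all
but at most $2g$ of these links are alone in their class, and each such link is
mapped to a link of the same type. Deleting the exceptional links leaves at most
$2g+1$ connected pieces. On each piece, the bijection is determined by its value
at one vertex. Hence at most $(2m+1)^{4g+1}$ bijections have a given $g$. Since
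$b\ge\sqrt p$, we get $\sum_g(2m+1)^{4g+1}b^{-g}\le4m+2$. It remains to use
$b/q\le C/(TB)$.
\end{proof}

\subsection{Words that Cross a Cut Many Times}

For a word $w\in[T]^m$, let $H_w$ be the value of $H$ at the blocks
$w_1,\dots,w_m$. Say that $w$ crosses the cut $s$ at position $j$ if exactly one
of $w_j,w_{j+1}$ is at most $s$. Let $\chi(w)$ be the largest number of crossings
of a single cut. Summing over the cuts shows that
\begin{equation}\label{eq:cross}
 T\chi(w)\ge\sum_{j<m}|w_{j+1}-w_j| .
\end{equation}

\begin{lemma}\label{lem:word}
We have $|\E\,\phi H_w|\le C^mq\,e^{-\chi(w)\Lambda/6400}$.
\end{lemma}

\begin{proof}
Write $\chi=\chi(w)$. For $\chi=0$, use Lemma~\ref{lem:L2}. Otherwise fix an
optimal cut and mark $\chi+1$ positions that lie alternately on its two sides.
Expand $H_w$ over the $B^m$ tuples of cells that refine $w$. Call a marked
position \emph{isolated} in a tuple if its cell occurs at no other position.

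\proofstep{Tuples with many repetitions.} Let $\mathcal W$ consist of the tuples
in which more than $\chi/4$ marked positions are not isolated. Draw a tuple
uniformly, revealing the unmarked positions first. Given the past, each marked
position repeats an earlier cell with probability at most
$m/B\le e^{-\Lambda/400}$. A tuple in $\mathcal W$ has at least $\chi/8$ such
repetitions. So $|\mathcal W|\le B^m2^me^{-\chi\Lambda/3200}$, and
Lemma~\ref{lem:L2} gives
\[
 |\E\,\phi H_{\mathcal W}|\le C^me^{-\chi\Lambda/6400}.
\]

\proofstep{The remaining tuples.} By inclusion--exclusion, the indicator of the
complement of $\mathcal W$ is a signed sum of at most $3^m$ indicators of the
form ``every position in $\mathcal P$ is isolated''. Each set $\mathcal P$ here
omits at most $\chi/4$ marked positions. Its size $N$ satisfies
$3\chi/4\le N\le2\chi$, and its consecutive elements change side at least
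$\chi/2\ge N/4$ times.

Fix $\mathcal P$, and fix the set $\mathcal V$ of the $N$ cells used at these
positions. Since $T\le\Lambda$, the number of choices of $\mathcal V$ is at most
\begin{equation}\label{eq:sets}
 \binom{TB}N\le\Bigl(\frac{em}N\Bigr)^N\Bigl(\frac{TB}m\Bigr)^N
 \le e^me^{N\Lambda/200}.
\end{equation}
Let $H_{\mathcal P,\mathcal V}$ be the corresponding part of $H_w$. It is a sum
over the bijections $\mathcal P\to\mathcal V$ that respect the blocks. In every
term, a position $j\notin\mathcal P$ carries the same matrix $W_{I_j}$, where
$I_j$ is block $w_j$ with the cells of $\mathcal V$ removed.

\proofstep{Reduction to a protocol.} Wick ordering acts separately on disjoint
sets of rows. On the rows outside $\mathcal V$, we represent it by
\eqref{eq:wick}. For a cell $t\in\mathcal V$, put
\[
 G_t=(Z_t+Z_t')/\sqrt2,\qquad\widetilde J_t=(Z_t-Z_t')/\sqrt2 .
\]
These are independent standard Gaussian matrices, and
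$\wick{W_t}=(Z_t^\top Z_t-bI)/q=(2/q)\,\E[G_t^\top\widetilde J_t\mid Z]$. Let
$\widetilde J$ be the matrix obtained by stacking the $\widetilde J_t$, and set
$J_t=\widetilde J_t/\|\widetilde J\|$.

Condition on $\widetilde J$ and on the rows of $Z$ and $Z'$ outside $\mathcal V$.
Number the cells of $\mathcal V$ in stream order and give $G_t$ to player $t$.
Then $\phi$ is computed by an $(S,r)$-protocol, in which each player announces
the state of the algorithm at the end of its cell. All rows between these cells
are fixed. By cyclicity of the trace, the polynomial has the form $F$ of
Lemma~\ref{lem:core}, multiplied by a fixed scalar of modulus at most
\[
 \bigl(2\|\widetilde J\|/\sqrt q\bigr)^N
 \bigl((\|Z\|+\|Z'\|)^2/q\bigr)^{m-N}.
\]
By \eqref{eq:opnorm}, this bound has mean at most $C^m$. Therefore
$|\E\,\phi H_{\mathcal P,\mathcal V}|\le C^mq\,e^{-N\Lambda/100}$. Summing over
$\mathcal V$ with \eqref{eq:sets}, and then over $\mathcal P$, gives the bound
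$C^mq\,e^{-3\chi\Lambda/800}$ for the remaining tuples.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Lemma~\ref{lem:L2} gives $|\E\,\phi H_w|\le C^m\sqrt{\varsigma/q}\;T^{-m/2}$.
Take the geometric mean of this bound and that of Lemma~\ref{lem:word}, with
weights $1-\eta$ and $\eta$. Using $T^\eta\le e$, $\eta\Lambda/6400\ge T$ and
\eqref{eq:cross}, we obtain
\[
 |\E\,\phi H_w|\le C^mq^{2\eta}\sqrt{\varsigma/q}\;T^{-m/2}
 \exp\Bigl(-\sum_{j<m}|w_{j+1}-w_j|\Bigr).
\]
The last factor sums to at most $3^mT$ over $w\in[T]^m$. Finally
$T\le q^\eta$, because $\Lambda\le\log p$.
\end{proof}

\section{Products of Gaussian Matrices in Few Rounds}\label{app:core}

\subsection{Subsets with Bounded Covariance}

Let $G$ be a standard Gaussian vector with law $\mu$. For a Borel set $A$ of
positive measure, put $\lambda(A)=-\log\mu(A)$ and
$\bar g(A)=\E[G\mid G\in A]$. Jensen's inequality for
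$\exp\langle\bar g(A),G\rangle$ gives
\begin{equation}\label{eq:level1}
 \|\bar g(A)\|^2\le2\lambda(A).
\end{equation}
Call $A$ \emph{clean} if $\operatorname{Cov}(G\mid G\in A)\preceq36I$.

\begin{lemma}\label{lem:clean}
Every $A$ of positive measure has a clean subset $A'$ with
$\lambda(A')\le2\lambda(A)+1$.
\end{lemma}

\begin{proof}
Let $\Phi=\|\bar g\|^2-4\lambda$. By \eqref{eq:level1},
$-4\lambda\le\Phi\le-2\lambda$. Choose $A'\subset A$ with $\Phi(A')$ within $1$
of the supremum of $\Phi$ over subsets of $A$. Comparing $A'$ with $A$ gives the
bound on $\lambda(A')$.

Fix a unit vector $u$ and let $s^2=\Var(\langle G,u\rangle\mid G\in A')$.
Partition $A'$ into sets $A_j$ according to the integer $j$ nearest to
$\langle G-\bar g(A'),u\rangle$, and let $\pi_j=\mu(A_j)/\mu(A')$. Averaging the
inequalities $\Phi(A_j)\le\Phi(A')+1$ gives
\[
 s^2-\tfrac14\le\sum_j\pi_j\|\bar g(A_j)-\bar g(A')\|^2
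 \le1+4\sum_j\pi_j\log(1/\pi_j).
\]
Comparison with the distribution $2^{-|j|}/3$ bounds the entropy by
$\log3+(s+\frac12)\log2\le s+2$. Hence $s^2\le4s+10$, and $s\le6$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}

\begin{proof}
Given any part of the transcript, the inputs remain independent, and each $G_t$
is conditioned to lie in a set that changes only when player $t$ speaks. We first
enlarge the messages so that these sets stay clean.

\proofstep{The refined protocol.} Put $d_s=5S(2^s-1)$. Suppose that before round
$s$ the speaker's set $A$ is clean and $\lambda(A)\le d_{s-1}$, as is true for
$s=1$. The original message divides $A$ into at most $2^S$ parts. From each part,
repeatedly remove a subset given by Lemma~\ref{lem:clean}, until the remainder has
measure below $\exp(-d_{s-1}-2S)$. Each removed set is clean and has
$\lambda\le2d_{s-1}+4S+1\le d_s$, so there are finitely many of them.

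The speaker announces the removed set that contains its input. If there is none,
it announces failure and the protocol stops. This has conditional probability at
most $e^{-S}$. In the absence of failure, the refined transcript determines
$\phi$.

Order the times $(s,t)\in[r]\times[N]$ lexicographically. Let $\Delta_{s,t}$ be
the change in the conditional mean of $G_t$ at time $(s,t)$, equal to zero after a
failure. These are martingale differences. Given the past, and for any complex
matrix $M$ determined by the past,
\begin{equation}\label{eq:incr}
 \E\bigl[|\langle\Delta_{s,t},M\rangle|^2\mid\text{past}\bigr]\le36\|M\|_F^2,
 \qquad
 \E\bigl[\|\Delta_{s,t}\|_F^2\mid\text{past}\bigr]\le25\cdot2^rS .
\end{equation}
The first bound holds because $A$ is clean. For the second, \eqref{eq:level1}
bounds the expected squared norm of the new mean by
$2d_s+2x(d_{s-1}+\log(1/x))\le5d_s$, where $x$ is the failure probability.

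Let $\bar F$ be the conditional mean of $F$ given the refined transcript. Since
$F$ is linear in each $G_t$ and the inputs are conditionally independent, $\bar F$
is obtained by replacing $G_t$ with $\sum_s\Delta_{s,t}$. Also
$\|F\|_{L^2}\le q(CN)^N$ by \eqref{eq:opnorm}, and failure has probability at most
$Nre^{-S}$ with $S\ge p$. Hence
\begin{equation}\label{eq:toFbar}
 |\E\,\phi F|\le\|\bar F\|_{L^2}+e^{-p/3}.
\end{equation}

\proofstep{Expansion by order of arrival.} In a term of $\bar F$, position $j$
has a player $\pi(j)$ and a round $s_j$, and carries the matrix
\[
 D_j=q^{-1/2}\Delta_{s_j,\pi(j)}^\top J_{\pi(j)} .
\]
The times $(s_j,\pi(j))$ are distinct. Let $o=(o_1,\dots,o_N)$ list the positions
in increasing time. Let $\nu$ be the number of positions that come earlier than
all their neighbors in the path $1,\dots,N$. Along this path, the time is monotone
on each of at most $2\nu$ stretches.

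Within one stretch the side changes fewer than $2r$ times, because the pair
(round, side) is monotone in time and takes $2r$ values. So every term has
\begin{equation}\label{eq:nu}
 \nu\ge N/(16r).
\end{equation}
An order $o$ with a given $\nu$ is determined by naming the stretch that contains
each $o_l$. There are thus at most $(2\nu)^N$ such orders. The rounds are
nondecreasing along $o$, which leaves at most $2^{N+r}$ choices of
$\mathbf s=(s_1,\dots,s_N)$. We now fix $(o,\mathbf s)$ and bound the sum over
$\pi$.

\proofstep{A family of martingales.} For $0\le l\le N$, the set
$O_l=\{o_1,\dots,o_l\}$ is a union of maximal intervals $[a,c]$. For a set
$\mathcal U$ of $l$ players and a time $u$, define the tensor
\[
 \mathcal T_{\mathcal U}(u)=\sum_\pi\ \bigotimes_{[a,c]}
 D_aE_aD_{a+1}\cdots E_{c-1}D_c .
\]
The sum is over the bijections $\pi:O_l\to\mathcal U$ with
$\pi(j)\in\mathcal V_j$ whose times increase along $o$ and are at most $u$. Set
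$\mathcal T_\varnothing=1$, and
\[
 \Psi_l=\sum_{|\mathcal U|=l}\E\|\mathcal T_{\mathcal U}(\infty)\|_F^2 .
\]
Let $j=o_l$. The process $\mathcal T_{\mathcal U}$ moves only at the times
$(s_j,t)$ with $t\in\mathcal U\cap\mathcal V_j$. Its increment is bilinear in
$\Delta_{s_j,t}$ and the value $\mathcal T$ of
$\mathcal T_{\mathcal U\setminus\{t\}}$ just before that time. So
$\mathcal T_{\mathcal U}$ is a martingale.

We claim that the conditional second moment of this increment is at most
$\mathcal Q_t(\mathcal T)$, for deterministic nonnegative Hermitian forms with
$\sum_t\mathcal Q_t(\cdot)\le\varrho_l\|\cdot\|_F^2$, where
\[
 \varrho_l=\begin{cases}
 25N2^rS/q,&\text{if $j$ has no neighbor in $O_{l-1}$,}\\
 36,&\text{if it has one,}\\
 36/q,&\text{if it has two.}
 \end{cases}
\]
With no neighbor, the increment is $\mathcal T\otimes D_j$. The claim then follows
from $\|J_t\|\le1$ and the second bound in \eqref{eq:incr}.

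With two neighbors, first apply $E_{j-1}$ and $E_j$ to the two indices of
$\mathcal T$ next to position $j$. This does not increase its norm. Each entry of
the increment is then
\[
 \langle D_j,M\rangle=q^{-1/2}\langle\Delta_{s_j,t},J_tM^\top\rangle,
\]
where $M$ runs over the $q\times q$ slices of the resulting tensor in those two
indices. By \eqref{eq:incr}, we may take
$\mathcal Q_t(\mathcal T)=(36/q)\sum_M\|J_tM^\top\|_F^2$. The claim follows from
$\sum_tJ_t^\top J_t\preceq I$. The case of one neighbor reduces to this one by
using $I_q$ as the missing neighbor, which multiplies the squared norm by $q$.

Martingale increments are orthogonal, and
$\mathcal Q_t(\mathcal T_{\mathcal U'}(u))$ is a submartingale in $u$. Writing
$\mathcal U'=\mathcal U\setminus\{t\}$, we get
\[
 \Psi_l\le\sum_{|\mathcal U'|=l-1}\ \sum_{t\notin\mathcal U'}
 \E\,\mathcal Q_t\bigl(\mathcal T_{\mathcal U'}(\infty)\bigr)
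 \le\varrho_l\Psi_{l-1}.
\]
The first case occurs $\nu$ times and creates an interval each time. The third
case merges two intervals, so it occurs $\nu-1$ times. Since $S/q^2\le1/R$,
\[
 \Psi_N\le C^Nq\,(N2^r/R)^\nu .
\]
The part of $\bar F$ belonging to $(o,\mathbf s)$ is
$\tr(E_0\mathcal T_{[N]}(\infty))$. Its $L^2$ norm is at most $\sqrt{q\Psi_N}$.

\proofstep{Summation.} By \eqref{eq:conseq}, $N8^r\le R^{1/4}$. Combining the
counts of $o$ and $\mathbf s$ with \eqref{eq:nu} gives
\[
 \|\bar F\|_{L^2}\le C^Nq\sum_{\nu\ge N/(16r)}(2\nu)^NR^{-3\nu/8}
 \le q\Bigl(\frac{C\log p}{\log R}\Bigr)^Ne^{-N\Lambda/64}.
\]
In the second step we used $(2\nu)^NR^{-\nu/8}\le(6N/\log R)^N$ and summed the
geometric series $\sum_\nu R^{-\nu/4}$. By Assumption~\ref{ass},
$C\log p/\log R=e^{o(\Lambda)}$. Since $N\Lambda\le\log^2p$, the term $e^{-p/3}$
in \eqref{eq:toFbar} is negligible, and the lemma follows.
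\end{proof}

\end{document}
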